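# Solving Bernoulli Rank-One and Unimodal Bandits with Minimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trinh, Kaufmann, Vernade and Combes (2020) proved that Unimodal Thompson Sampling (UTS) attains the asymptotic regret lower bound for Bernoulli unimodal bandits, and applied this to rank-one bandits. UTS keeps three counters for every arm. We obtain the same regret bound, on a larger class of instances and with an explicit remainder, from an algorithm that stores two arm names and six integers. After $T$ rounds it uses $\log_2\ln T+\omega(1)$ bits, where the last term can be made to diverge arbitrarily slowly. We then show that this cannot be improved: at almost every instance, the memory of any asymptotically optimal algorithm exceeds $\log_2\ln T$ bits by an amount that tends to infinity.

## 1 Introduction

We study bandit problems in which only a few of the many arms need sustained exploration. Suppose that a website must pair a headline with a picture, and that the click rate of a pair is the product of two unknown factors. To confirm that a pair is the best one, it suffices to compare it with the pairs that share its headline or its picture. The known optimal algorithms nevertheless keep statistics on every pair.

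Formally, there are $K\ge2$ Bernoulli arms with means $\mu\in[0,1]^K$. They are the vertices of a known connected graph $G$ with maximal degree $D$, and $\mathcal N(k)$ is the set of neighbors of $k$. The best arm $k_\star$ is unique and has mean $\mu_\star$. Let $\Delta_k=\mu_\star-\mu_k$, and let $N_k(T)$ count the plays of $k$ in the first $T$ rounds. The regret is
$$R_\mu(T)=\sum_k\Delta_k\,\mathbb E_\mu[N_k(T)].$$

Two classes of instances will concern us.

- The *unimodal* class $\mathcal U(G)$ contains the instances in which every arm is joined to $k_\star$ by a path with strictly increasing means.
- The *rank-one* class $\Theta_\star$ contains the matrices $uv^\top$ with a unique largest entry, where $u$ and $v$ have coordinates in $[0,1]$. Here $G$ is the graph $G_1$ that links entries in a common row or column.

An algorithm is *uniformly efficient* on a class if $R_\mu(T)=o(T^a)$ for all $a>0$ and all $\mu$ in the class. Write $\mathrm{kl}$ for the binary relative entropy.

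**Proposition 1** (Combes and Proutière, 2014; Katariya et al., 2017a). *Let $\Theta$ be $\mathcal U(G)$ or $\Theta_\star$. An algorithm that is uniformly efficient on $\Theta$ satisfies, for all $\mu\in\Theta$,*
$$\liminf_{T\to\infty}\frac{R_\mu(T)}{\ln T}\ge c(\mu):=\sum_{k\in\mathcal N(k_\star)}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_\star)}.$$

An algorithm is *asymptotically optimal* on $\Theta$ if $\limsup R_\mu(T)/\ln T\le c(\mu)$ throughout $\Theta$. The main theorem of Trinh et al. (2020) states that UTS satisfies
$$R_\mu(T)\le(1+\epsilon)\,c(\mu)\ln T+C(\mu,\epsilon)\tag{1}$$
for all $\mu\in\mathcal U(G)$ and $\epsilon>0$, with a constant that is not made explicit. How much must an algorithm remember in order to achieve (1)?

**Contributions.** We answer this question exactly. We introduce Unimodal Ladder Sampling (ULS) and prove that it satisfies (1) with $\log_2\ln T+\omega(1)$ bits of memory, for any prescribed divergent term. Our bound allows suboptimal plateaus, so it covers all of $\Theta_\star$ without the positivity assumption of Trinh et al. With slightly more memory, its remainder is polynomial in the parameters of the problem.

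Our second contribution is a matching lower bound. Logarithmic regret requires $\log_2\ln T-O(1)$ bits and is achievable with $\log_2\ln T+O(1)$ bits. At almost every instance, however, no bounded number of extra bits suffices for the exact constant $c(\mu)$.

**Outline.** Section 2 defines memory and the enlarged class of instances. Section 3 presents ULS and proves the upper and lower bounds. Section 4 discusses related work. Technical lemmas are proved in the appendices.

## 2 Bandit Algorithms as Machines

### 2.1 Measuring memory

We use the time-invariant model of Hellman and Cover (1970), with countably many states so that memory can grow.

**Definition 2.** A *machine* has states $1,2,\dots$, each labelled with an arm. It has an initial distribution and transition probabilities $Q(s'\mid s,x)$ for $x\in\{0,1\}$. In round $t$ it plays the arm labelling its state $S_t$, observes a reward $x$, and draws $S_{t+1}$ from $Q(\cdot\mid S_t,x)$. Its *memory* after $T$ rounds is
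$$M_T=\max_{t\le T}S_t,$$
which corresponds to $\log_2M_T$ bits.

Everything carried from one round to the next is counted, including the next arm and any clock. The transition probabilities are unrestricted. Every anytime randomized algorithm that stores a finite bit string between rounds is a machine.

### 2.2 Rank-one bandits are weakly unimodal

**Definition 3.** The *weakly unimodal* class $\mathcal W(G)$ contains the instances with a unique best arm in which every other arm has a neighbor whose mean is at least as large as its own.

**Proposition 4.** *We have $\mathcal U(G)\subseteq\mathcal W(G)$ and $\Theta_\star\subseteq\mathcal W(G_1)$.*

*Proof.* For the first inclusion, take the first step of an increasing path. For the second, let $(i,j)$ differ from the best entry $(i_\star,j_\star)$. If $i\ne i_\star$, take the neighbor $(i_\star,j)$. Otherwise take $(i_\star,j_\star)$. ∎

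### 2.3 Candidate algorithms and their memory

OSUB (Combes and Proutière, 2014), UTS (Paladino et al., 2017; Trinh et al., 2020) and IMED-UB (Saber et al., 2021) are asymptotically optimal on $\mathcal U(G)$. Each finds its leader by comparing the empirical means of all arms, and each counts the plays of that leader. As written, they need at least of order $K+\log T$ bits.

Rank1Elim (Katariya et al., 2017a) and Rank1ElimKL (Katariya et al., 2017b) work with row and column estimates, but their bounds do not reach $c(\mu)$. Liau et al. (2018) treat unstructured bandits with a constant number of machine words. Their regret bound exceeds the optimal order by a factor logarithmic in the ratio of the gaps.

## 3 Analysis of Unimodal Ladder Sampling

### 3.1 The ULS algorithm

ULS holds a leader and occasionally tests it against its neighbors. Each test uses fresh rewards, which are then discarded. A passed test supplies the same amount of evidence against every neighbor, so one counter can record the evidence against all of them. The larger this counter, the rarer the tests.

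> **Test$(a,n)$**, for a leader $a$ and an integer precision $n\ge3$
>
> 1. Play $a$ exactly $n^5$ times. Let $y$ be the mean of these rewards minus $1/n$.
> 2. Take the neighbors $k$ of $a$ in a fixed order. Play $k$ until the mean $\bar x_i$ of its first $i$ rewards in this test satisfies $\bar x_i<y$ and $i\,\mathrm{kl}(\bar x_i,y)\ge n^3$. Then $k$ is *cleared*.
> 3. The test *fails* as soon as a neighbor has been played $n^5$ times without being cleared. It is *passed* if all neighbors are cleared.

The parameter of ULS is a *schedule*: a nondecreasing sequence $L=(L_n)_{n\ge3}$ in $\{1,2,\dots\}\cup\{\infty\}$. The *rungs* of precision $n$ are the pairs $(n,z)$ of integers with $1\le z\le L_n$. For $n\ge r\ge3$, put
$$d_n=(n-2)^3,\qquad \phi_r(n,z)=\sum_{j=r}^{n-1}L_jd_j+zd_n-d_r.$$

> **Algorithm 1: ULS$(L)$**
>
> *Opening.* For $a=1,\dots,K$, play $a$ until it returns a zero.
>
> *Sweeps.* For $r=3,4,\dots$ and for $a=1,\dots,K$, run a *reign* of $a$. It starts at $(n,z)=(r,1)$ and repeats the following steps.
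>
> 1. Toss a coin with heads probability $e^{-\phi_r(n,z)}$ until heads appears. Play $a$ once after each tail.
> 2. Run Test$(a,n)$. Add one to $z$ if it is passed, and subtract one otherwise.
> 3. If $z=0$, end the reign. If $z=L_n+1$, move to $(n+1,1)$.

Apart from a flag for the current step, ULS stores the leader, the arm being played, the integers $r,n,z$, and three integers for the running test. It needs neither the horizon nor the current time.

### 3.2 Regret upper bound and optimality of the memory

Our main result is the following.

**Theorem 5.**

*(i) Let $m$ be any function with $m(T)/\ln T\to\infty$. There is a schedule for which ULS satisfies (1) for all $\mu\in\mathcal W(G)$ and $\epsilon>0$, and has, almost surely at each such $\mu$, $M_T\le m(T)$ for all large $T$.*

*(ii) Let $\Theta$ be $\mathcal U(G)$ or $\Theta_\star$. Every machine that is asymptotically optimal on $\Theta$ satisfies $M_T/\ln T\to\infty$ in probability at almost every $\mu\in\Theta$.*

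"Almost every" refers to Lebesgue measure on $\mu$, or on $(u,v)$ in the rank-one case. On the complete graph, the theorem determines the memory needed to attain the bound of Lai and Robbins (1985).

Both parts follow from more precise statements. Below, $C_0$ and $C_1$ are sufficiently large universal constants. For $\mu_\star<1$ and $\epsilon\in(0,1]$, define
$$\delta=\min\Big\{1-\mu_\star,\min_{k\in\mathcal N(k_\star)}\Delta_k\Big\},\qquad n_\epsilon=\Big\lceil\frac{C_0}{\epsilon\delta^3}\ln\frac D{\epsilon\delta}\Big\rceil.$$
Note that $\delta\le1/2$. Let $\nu(T)$ be the largest $j\ge0$ such that $\sum_{n=3}^{j+2}L_n\le1+2\ln T$.

**Theorem 6.** *Run ULS with any schedule on $\mu\in\mathcal W(G)$. If $\mu_\star=1$, then $R_\mu(T)\le K$ and $M_T\le K$. If $\mu_\star<1$, then for all $\epsilon\in(0,1]$ and $T\ge2$,*
$$R_\mu(T)\le(1+\epsilon)c(\mu)\ln T+C_1Dn_\epsilon^6\Big(K+\min\Big\{\sum_{3\le n<n_\epsilon}L_n,\ \ln T\Big\}\Big).\tag{2}$$
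*Moreover, the index $\rho$ of the last sweep satisfies $\mathbb P(\rho\ge n_\epsilon+j)\le2^{-j}$ for all integers $j\ge0$, and*
$$M_T\le C_1KD\,(\rho+\nu(T))^{18}\ln T\tag{3}$$
*holds with probability at least $1-1/T$. Almost surely, (3) holds for all large $T$.*

**Theorem 7.** *Let $\Theta$ be $\mathcal U(G)$ or $\Theta_\star$, and consider a machine that is uniformly efficient on $\Theta$. Let $\mu\in\Theta$ have all its means in $(0,1)$, let $k\in\mathcal N(k_\star)$, and put*
$$\alpha=\ln\frac{\mu_\star}{\mu_k},\qquad\beta=\ln\frac{1-\mu_k}{1-\mu_\star}.$$

*(a) For every $B<1/(\alpha+\beta)$, we have $\mathbb P_\mu(M_T\le B\ln T)\to0$.*

*(b) If $\limsup R_\mu(T)/\ln T\le c(\mu)$ and $\alpha/\beta$ is irrational, the same holds for every $B<\infty$.*

Two schedules illustrate these bounds.

**Polynomial schedules.** Take $L_n=n^b$ for a fixed integer $b\ge1$. The remainder in (2) is then polynomial in $K$, $1/\delta$ and $1/\epsilon$, and (3) amounts to
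$$(1+18/b)\log_2\ln T+O(\log(K\rho))$$
bits, where $\mathbb E\log\rho=O(\log(K/\delta))$. A logarithmic dependence on the gap is necessary by Theorem 7(a), since $\alpha+\beta=O(\Delta_k)$ for means bounded away from $0$ and $1$. A logarithmic dependence on $K$ is necessary in the worst case, since each arm needs a state of its own.

**Frozen precision.** Take $L_n=1$ for $n<n_0$ and $L_n=\infty$ otherwise. Then $\nu$ is bounded, so $M_T=O(\ln T)$ almost surely. The regret is logarithmic on all of $\mathcal W(G)$, and is at most $(1+\epsilon)c(\mu)\ln T+O(1)$ whenever $n_\epsilon\le n_0$. Thus Theorem 7(a) has the right order, and the divergence in Theorem 7(b) is the cost of exact optimality.

### 3.3 Proof of Theorem 6

All constants hidden in $O(\cdot)$ in this subsection are universal. The opening has expected regret at most $\sum_{k\ne k_\star}\Delta_k/(1-\mu_k)\le K$. We assign it the states $1,\dots,K$. If $\mu_\star=1$, the opening never ends, which settles that case. Assume from now on that $\mu_\star<1$.

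The following lemma is proved in Appendix B.

**Lemma 8.** *Let $p_n$ be the probability that Test$(a,n)$ is passed.*

*(i) If $a\ne k_\star$, then $p_n\le\frac14e^{-d_{n+1}}$ for all $n\ge3$.*

*(ii) If $a=k_\star$, then $\sum_{n\ge n_\epsilon}(1-p_n)/p_n\le\epsilon/8$. For $n\ge n_\epsilon$, the expected regret of the test is at most $(1+\epsilon/2)c(\mu)d_np_n$.*

Number the rungs of a reign from the bottom, $i=1,2,\dots$. Let $n(i)$ be the precision of rung $i$ and $\phi_i$ its value of $\phi_r$. Then $\phi_1=0$ and $\phi_i-\phi_{i-1}=d_{n(i)}\ge1$. Comparison with an integral gives
$$\sum_{i\ge2}d_{n(i)}\min\{1,Te^{-\phi_i}\}\le\int_0^\infty\min\{1,Te^{-x}\}\,dx=1+\ln T.\tag{4}$$
While the precision stays fixed, the test outcomes are i.i.d. Hence $z$ follows the gambler's ruin walk of Lemma 13 in Appendix A.

**The number of sweeps.** Say that a reign of $k_\star$ becomes *mature* when its precision is first at least $n_\epsilon$. By Lemmas 8(ii) and 13, the conditional probability that it ever ends after that moment is at most $\epsilon/8$. The expected number of mature reigns is therefore at most $(1-\epsilon/8)^{-1}$.

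In sweeps $r\ge n_\epsilon$, the reign of $k_\star$ is mature from its start. This gives $\mathbb P(\rho\ge n_\epsilon+j)\le2^{-j}$, and hence
$$\sum_{r\ge3}\mathbb P(\rho\ge r)\,r^5=O(n_\epsilon^6).\tag{5}$$

**Suboptimal leaders.** Consider a reign of $a\ne k_\star$ in sweep $r$. By Lemmas 13 and 8(i), its expected number of visits to rung $i$ is at most
$$2\prod_{j<i}2p_{n(j)}\le2^{2-i}e^{-\phi_i},$$
where we used $n(j+1)\le n(j)+1$. A visit lasts on average at most $e^{\phi_i}+(D+1)(r+i)^5$ rounds. Summing over $i$, the reign lasts $O(Dr^5)$ rounds on average. By (5), all such reigns together cost $O(KDn_\epsilon^6)$.

**The optimal leader.** During a reign of $k_\star$, only tests cause regret, and a test of precision $n$ costs at most $Dn^5$. We charge the full cost of every test begun by round $T$.

At most one coin toss precedes each round. Together with Lemma 13, this bounds the expected number of charged tests on rung $i$ of a given reign by
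$$\min\{2,\ 1/p_{n(i)},\ Te^{-\phi_i}\}.\tag{6}$$
The bound holds conditionally on the history at the start of the reign. When $n(i)\ge n_\epsilon$, it also holds conditionally on the history at the moment the reign becomes mature. We distinguish three kinds of rungs.

- *First rungs* cost $O(Dn_\epsilon^6)$ in total, by (5) and (6).
- *Other rungs of precision below $n_\epsilon$* occur in fewer than $n_\epsilon$ reigns. By (4) and (6), they cost at most $2Dn_\epsilon^6\min\{\sum_{3\le n<n_\epsilon}L_n,\,1+\ln T\}$ in total.
- *The remaining rungs* cost at most $(1+\epsilon/2)c(\mu)(1+\ln T)$ per mature reign, by (6), Lemma 8(ii) and (4).

We have $(1+\epsilon/2)/(1-\epsilon/8)\le1+\epsilon$, and $c(\mu)\le D/(2\delta)$ by Pinsker's inequality. Adding the contributions proves (2).

**Memory.** Fix $(n,z)$. There are at most $K(D+1)$ choices for the two arms and at most $n$ for $r$. The test stores the leader's number of successes, and the numbers of plays and successes of the current arm. These three integers lie in $[0,n^5]$. So $O(KDn^{16})$ states have this value of $(n,z)$.

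After the opening states, list the states in nondecreasing order of $n^{18}z$. The number of states with $n^{18}z\le x$ is
$$O\Big(\sum_{n\ge3}KDn^{16}\,\frac{x}{n^{18}}\Big)=O(KDx).$$
A state on rung $(n,z)$ therefore has index $O(KDn^{18}z)$.

Let $\mathcal H_T$ be the event that no test begins by round $T$ on a rung with $\phi_i>2\ln T$. A union bound gives $\mathbb P(\mathcal H_T)\ge1-1/T$. By the Borel–Cantelli lemma, only finitely many rounds $t$ begin a test on a rung with $\phi_i>2\ln t$. So, almost surely, $\mathcal H_T$ holds for all large $T$.

Reaching rung $i\ge2$ requires a test on rung $i-1$, and $\phi_{i-1}\ge i-2$. On $\mathcal H_T$, every rung occupied by round $T$ thus satisfies
$$i=\sum_{j=r}^{n-1}L_j+z\le2+2\ln T.$$
Since $L$ is nondecreasing, $n\le r+\nu(T)\le\rho+\nu(T)$. Also $z\le2+2\ln T$. This proves (3). ∎

### 3.4 Proof of Theorem 7

For $k\in\mathcal N(k_\star)$, let $J_k=\{k\}$ if $\Theta=\mathcal U(G)$. If $\Theta=\Theta_\star$, let $J_k$ be the row or column through $k$ that does not contain $k_\star$. For $\theta\in(\mu_\star,1)$, define an alternative $\lambda$ by multiplying the means in $J_k$ by $\theta/\mu_k$.

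The instance $\lambda$ has unique best arm $k$ and belongs to $\Theta$. In the rank-one case, we have only rescaled a row or a column. In the unimodal case, an increasing path for $\mu$ can be stopped at $k$ if it meets $k$, and extended from $k_\star$ to $k$ otherwise.

Put $\alpha_\theta=\ln(\theta/\mu_k)$ and $\beta_\theta=\ln\frac{1-\mu_k}{1-\theta}$. Since $\mu_j\le\mu_k$ on $J_k$, the log-likelihood ratio of $\mu$ to $\lambda$ for any single reward lies in $[-\alpha_\theta,\beta_\theta]$.

Let $\tau$ be a geometric time on $\{1,2,\dots\}$ with mean $T$, independent of the run. Then $\mathbb P(\tau\ge T)\ge1/e$. Uniform efficiency and Jensen's inequality give
$$\mathbb E_\lambda[N_{k_\star}(\tau)]\le T^{o(1)},\qquad\mathbb E_\mu[N_{k_\star}(\tau)]=T-o(T).\tag{7}$$

**Proof of (a).** We adapt the cut argument of Hellman and Cover (1970). Let $m=\lfloor B\ln T\rfloor$, and choose $\theta$ so that $B(\alpha_\theta+\beta_\theta)<1$.

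Send the machine to an extra state $\partial$ with probability $1/T$ after each round, and also whenever its state would exceed $m$. From $\partial$, restart it. On the states reachable from $\partial$, this defines a finite irreducible chain under each of $\mu$ and $\lambda$. The ratios of their nonzero transition probabilities lie in $[e^{-\alpha_\theta},e^{\beta_\theta}]$.

Let $g_\mu$ and $g_\lambda$ be the expected numbers of visits per cycle from $\partial$. These are stationary measures. Set $f=\ln(g_\mu/g_\lambda)$, so that $f(\partial)=0$.

Take consecutive values $f_1<f_2$ of $f$. Under either instance, the stationary flow out of $\{f\ge f_2\}$ is positive and equals the flow into that set. The ratio of the $\mu$-flow to the $\lambda$-flow is at least $e^{f_2-\alpha_\theta}$ outwards and at most $e^{f_1+\beta_\theta}$ inwards. Hence $f_2-f_1\le\alpha_\theta+\beta_\theta$, and so $\max f\le m(\alpha_\theta+\beta_\theta)$.

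Summing over the states labelled $k_\star$ gives
$$e^{-1}\,\mathbb E_\mu\big[N_{k_\star}(T)\mathbf 1\{M_T\le m\}\big]\le T^{B(\alpha_\theta+\beta_\theta)}\,\mathbb E_\lambda[N_{k_\star}(\tau)]=o(T).$$
The expectation on the left is at least $T\,\mathbb P_\mu(M_T\le m)-o(T)$. This proves (a).

**Proof of (b).** We show that the state of an optimal machine must encode the log-likelihood ratio of arm $k$ with little loss. When $\alpha/\beta$ is irrational, that ratio spreads evenly over the real line, and $O(\ln T)$ states cannot follow it.

Let $I=\mathrm{kl}(\mu_k,\mu_\star)$ and $N=N_k(\tau)$. Let $X_1,X_2,\dots$ be the i.i.d. sequence from which the rewards of arm $k$ are read, and let $\sigma_j$ be the state in which its $j$-th play is made. Put $\ell(1)=-\alpha$ and $\ell(0)=\beta$, so that $\mathbb E_\mu\ell(X_1)=I$.

The next three lemmas hold under the hypotheses of (b). They are proved in Appendices C, D and E.

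**Lemma 9.** *We have $\mathbb E_\mu N_k(T)\sim(\ln T)/I$, and $\mathbb E_\mu N_j(T)=o(\ln T)$ for $j\in J_k\setminus\{k\}$. There is $c'>0$ such that $\mathbb P_\mu(N_k(T)\ge c'\ln T)\to1$.*

**Lemma 10.** *For every $\zeta>0$ and all large $T$, there is a deterministic real function $f$ on the states such that*
$$\mathbb E_\mu\sum_{j=1}^{N-1}\big|f(\sigma_{j+1})-f(\sigma_j)-\ell(X_j)\big|\le\zeta\ln T.$$

**Lemma 11.** *Let $Z_h=\sum_{j\le h}\ell(X_j)$. For every $\eta>0$ there is an integer $b\ge1$ such that, for all $y\in\mathbb R$ and all $(1/\eta)$-Lipschitz functions $\chi:\mathbb R\to[0,1]$,*
$$\mathbb E_\mu\sum_{h=0}^{b-1}\chi(y+Z_h)\le\frac1I\,\mathbb E_\mu\int_y^{y+Z_b}\chi+\eta b.$$

Integrals are oriented. Fix $B,\eta>0$ and take $b$ from Lemma 11. Choose $\zeta>0$ with $(b/\eta+1/I)\zeta\le\eta/I$, and take $f$ from Lemma 10. Define
$$\chi(y)=\max_{s\le B\ln T}\big(1-|y-f(s)|/\eta\big)_+.$$
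This function is $(1/\eta)$-Lipschitz, and $\int_{\mathbb R}\chi\le\eta B\ln T$.

When $N\ge1$, set $F_j=f(\sigma_j)$ for $j\le N$, and continue with $F_{j+1}=F_j+\ell(X_j)$ for $j\ge N$. Consider the blocks of $b$ indices that start at $i=1,b+1,2b+1,\dots$ with $i\le N$. For such a block, let
$$Z^i_h=\sum_{j=i}^{i+h-1}\ell(X_j),\qquad E_i=\sum_{j=i}^{i+b-1}|F_{j+1}-F_j-\ell(X_j)|.$$
Then $|F_{i+h}-F_i-Z_h^i|\le E_i$ for $h\le b$. Consequently,
$$\sum_{h<b}\chi(F_{i+h})\le\sum_{h<b}\chi(F_i+Z_h^i)+\frac{bE_i}\eta,\qquad\int_{F_i}^{F_i+Z_b^i}\chi\le\int_{F_i}^{F_{i+b}}\chi+E_i.$$

The event $\{i\le N\}$, and the value of $F_i$ on it, are determined before $X_i$ is revealed. We may therefore apply Lemma 11 conditionally in each block. The integrals $\int_{F_i}^{F_{i+b}}\chi$ telescope to at most $\int_{\mathbb R}\chi$. Summing over the $\lceil N/b\rceil$ blocks yields
$$\mathbb E_\mu\sum_{j\le N}\chi(F_j)\le\frac{\eta B\ln T}I+\eta(\mathbb E_\mu N+b)+\Big(\frac b\eta+\frac1I\Big)\zeta\ln T\le\Big(\frac{\eta(B+2)}I+o(1)\Big)\ln T.$$
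The last step uses $\mathbb E_\mu N\le(1/I+o(1))\ln T$, which follows from Lemma 9 and Jensen's inequality.

On the event $\{\tau\ge T,\ M_T\le B\ln T\}$, the first $N_k(T)$ terms of the sum on the left equal one. By Lemma 9, its expectation is at least
$$e^{-1}c'\ln T\,\big(\mathbb P_\mu(M_T\le B\ln T)-o(1)\big).$$
Thus $\limsup_T\mathbb P_\mu(M_T\le B\ln T)\le e\eta(B+2)/(c'I)$. Letting $\eta\to0$ proves (b). ∎

### 3.5 Proof of Theorem 5

For (i), choose increasing integers $T_j$ such that $m(T)/\ln T\ge j^{19}$ for all $T\ge T_j$. Choose a schedule with finite entries such that $L_{j+2}>1+2\ln T_j$. Because the entries are finite, Theorem 6 gives (1).

If $\nu(T)=j\ge1$, then $L_{j+2}\le1+2\ln T$, so $T>T_j$. Hence $\nu(T)^{19}\le m(T)/\ln T$ for large $T$. Since $\rho$ is almost surely finite, the right side of (3) is $o(m(T))$ almost surely. When $\mu_\star=1$, we simply have $M_T\le K$.

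For (ii), fix $\mu_\star\in(0,1)$. The ratio $\alpha/\beta$ is an analytic function of $\mu_k\in(0,\mu_\star)$. It diverges as $\mu_k\to0$, so it is nonconstant and takes rational values at only countably many points. By Fubini's theorem, Theorem 7(b) applies at almost every instance. ∎

## 4 Related Work on Bandits with Limited Memory

Research on unimodal bandits after UTS has removed forced exploration (Saber et al., 2021), allowed several modes (Réveillard and Combes, 2025), and proposed other forms of posterior sampling (Wang, 2026). Degenne et al. (2020) and Dong and Ma (2023) give asymptotically optimal methods for general structures under regularity conditions. These works do not aim at small memory.

Finite-memory bandits go back to Robbins (1956). Hellman and Cover (1970) found the smallest limiting error of a finite-state test between two known hypotheses, and Cover and Hellman (1970) treated the corresponding two-armed bandit. More recently, Liau et al. (2018), Chaudhuri and Kalyanakrishnan (2020) and Agarwal et al. (2022) have limited the number of arms whose statistics are stored. They study orders of regret and not exact constants. Baudry et al. (2021) keep asymptotic optimality for a subsampling algorithm while storing polylogarithmically many observations per arm.

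Several ingredients of ULS are borrowed:

- Testing only the neighbors of a leader comes from Combes and Proutière (2014).
- Examining arms one at a time and forgetting their statistics appears in Liau et al. (2018).
- Recording evidence in a walk with randomized waiting is due to Hellman and Cover (1970). Replacing a clock by exponentially rare increments is the idea of Morris (1978).
- Exploring with a probability exponentially small in the evidence imitates Thompson Sampling and the MED rule of Honda and Takemura (2011).
- The opening is the classical stay-with-a-winner rule.

Theorem 7(a) adapts the Hellman–Cover argument. To our knowledge, Theorems 5, 6 and 7(b) are new.

## 5 Conclusion

The regret guarantee that Trinh et al. proved for UTS can be obtained with $\log_2\ln T+\omega(1)$ bits, and at almost every instance it cannot be obtained with less. This holds for unimodal bandits on every connected graph and for rank-one bandits.

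The upper bound is achieved by a new algorithm and does not sharpen the analysis of UTS itself. The exponents in Theorem 6 are large, and we make no claim about practical performance. We leave open whether $O(\ln T)$ states can suffice at the exceptional instances not covered by Theorem 7(b).

## Appendix A. Standard Results

**Lemma 12** (Hoeffding, Chernoff). *Let $\bar x$ be the mean of $i$ independent Bernoulli variables with parameter $p$, and let $h>0$. Each of $\mathbb P(\bar x\ge p+h)$ and $\mathbb P(\bar x\le p-h)$ is at most $e^{-2ih^2}$. Moreover, $\mathbb P(\bar x<p,\ i\,\mathrm{kl}(\bar x,p)\ge h)\le e^{-h}$.*

**Lemma 13** (Gambler's ruin). *A walk starts at $1$, moves up with probability $p$ and down with probability $q=1-p$, and stops at $0$ or $L+1$, where $L\le\infty$. Its expected number of visits to an integer $z\in[1,L]$ satisfies*
$$w_z\le\min\{1/p,\ p^{z-1}/q^{z}\}\le2.$$
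*It reaches $0$ with probability at most $q/p$. For finite $L$, it reaches $L+1$ with probability at most $(p/q)^L$.*

*Proof.* Suppose $L<\infty$ and $0<p<1$, and put $x=q/p$. The equations $w_z=\mathbf 1\{z=1\}+pw_{z-1}+qw_{z+1}$, with $w_0=w_{L+1}=0$, give
$$w_z=\frac1p\cdot\frac{1+x+\dots+x^{L-z}}{1+x+\dots+x^L}\le\frac1p\min\{1,x^{-z}\}.$$
This is at most $1/\max\{p,q\}\le2$. The two exit probabilities are $qw_1$ and $pw_L$. The case $L=\infty$ follows by monotone convergence, and the cases $p\in\{0,1\}$ are immediate. ∎

**Lemma 14** (Change of measure; Garivier et al., 2019). *For any algorithm, instances $\mu,\lambda$ and arm $a$,*
$$\sum_j\mathbb E_\mu[N_j(T)]\,\mathrm{kl}(\mu_j,\lambda_j)\ge\mathrm{kl}\big(\mathbb E_\mu N_a(T)/T,\ \mathbb E_\lambda N_a(T)/T\big).$$

We also use the elementary inequality $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$.

**Lemma 15** (Blackwell's renewal theorem; Feller, 1971, Section XI.9). *Let $(Z_h)_{h\ge0}$ be a real random walk from zero whose steps have finite mean $I>0$ and are not supported on $a\mathbb Z$ for any $a>0$. The measure $U=\sum_{h\ge0}\mathbb P(Z_h\in\cdot)$ is finite on bounded sets, and $U([x,x+w))\to w/I$ as $x\to\infty$, for every $w>0$.*

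## Appendix B. Proof of Lemma 8

**(i)** Choose a neighbor $k$ of $a$ with $\mu_k\ge\mu_a$. By Lemma 12, $y\le\mu_a$ except with probability $e^{-2n^3}$. When $y\le\mu_a$, clearing $k$ requires some $i\le n^5$ with $\bar x_i<\mu_k$ and $i\,\mathrm{kl}(\bar x_i,\mu_k)\ge n^3$. A union bound gives $p_n\le(n^5+1)e^{-n^3}$. For $n\ge3$,
$$p_ne^{d_{n+1}}\le(n^5+1)e^{-(3n^2-3n+1)}\le\tfrac14.$$

**(ii)** Let $n\ge n_\epsilon$, so that $n\ge4/\delta$. For $k\in\mathcal N(k_\star)$, put
$$I_k=\mathrm{kl}(\mu_k,\mu_\star),\qquad I_{k,n}=\mathrm{kl}(\mu_k+1/n,\ \mu_\star-2/n).$$
By Pinsker's inequality, $I_{k,n}\ge2/n^2$ and $I_k\ge2\delta^2$. Also $I_{k,n}\le I_k\le\mathrm{kl}(0,\mu_\star)\le1/\delta$.

Except with probability $e^{-2n^3}$, we have $y\ge\mu_\star-2/n$. In that case, $k$ is cleared within $i$ plays whenever $n^3/I_{k,n}\le i\le n^5$ and $\bar x_i\le\mu_k+1/n$. Taking $i=n^5$ for every neighbor gives
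$$1-p_n\le(D+1)e^{-2n^3}.$$
For $C_0$ large enough, this implies the first assertion.

Now take $i=\lceil n^3/I_{k,n}\rceil$, which lies in $[\delta n^3,n^5]$. The expected number of plays of $k$ in the test is at most
$$i+n^5\big(e^{-2n^3}+e^{-2n\delta}\big)\le\frac{n^3}{I_{k,n}}+2.$$
From $\mathrm{kl}(p,q)=\int_p^q\frac{x-p}{x(1-x)}dx$ and $1-\mu_\star\ge\delta$, we obtain
$$I_k-I_{k,n}\le\frac1\delta\Big(\frac2n+\int_0^1\min\Big\{1,\frac1{nx}\Big\}dx\Big)=\frac{3+\ln n}{n\delta}.$$
The expected regret of the test, divided by $c(\mu)d_np_n$, is therefore at most
$$\frac1{p_n}\Big(\frac n{n-2}\Big)^3\bigg[\Big(1-\frac{3+\ln n}{2n\delta^3}\Big)^{-1}+\frac2{n^3\delta}\bigg].$$
For a large universal $C_0$ and $n\ge n_\epsilon$, each of the three factors is at most $1+\epsilon/8$. Their product is at most $1+\epsilon/2$. ∎

## Appendix C. Proof of Lemma 9

For the moment, let $k$ be any neighbor of $k_\star$, with its alternative $\lambda$. Joint convexity of $\mathrm{kl}$ and $\mathrm{kl}(0,0)=0$ give
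$$\mathrm{kl}(\mu_j,\lambda_j)\le\frac{\mu_j}{\mu_k}\,\mathrm{kl}(\mu_k,\theta)\qquad(j\in J_k).$$
Apply Lemma 14 with $a=k_\star$. By uniform efficiency, its right side is at least $(1-o(1))\ln T$. Letting $\theta\downarrow\mu_\star$ yields
$$\sum_{j\in J_k}\frac{\mu_j}{\mu_k}\,\mathbb E_\mu N_j(T)\ge\frac{(1-o(1))\ln T}{\mathrm{kl}(\mu_k,\mu_\star)}.\tag{8}$$

Multiply (8) by $\Delta_k$ and sum over $k\in\mathcal N(k_\star)$. The right side becomes $(c(\mu)-o(1))\ln T$. On the left, each neighbor of $k_\star$ has its own gap as coefficient.

Every other suboptimal arm has a coefficient strictly below its gap. In the unimodal case, that coefficient is zero. In the rank-one case, for the entry $(i,j)$, it is
$$v_j(u_{i_\star}-u_i)+u_i(v_{j_\star}-v_j)=\Delta_{(i,j)}-(u_{i_\star}-u_i)(v_{j_\star}-v_j).$$

Since $R_\mu(T)\le(c(\mu)+o(1))\ln T$, these other arms are played $o(\ln T)$ times in expectation. Inequality (8) then gives $\mathbb E_\mu N_k(T)\ge(1-o(1))\ln T/\mathrm{kl}(\mu_k,\mu_\star)$ for each neighbor. The regret bound forces asymptotic equality for each of them.

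Finally, fix $k$ and $\theta$. Let $A$ be the event that the arms of $J_k$ are played at most $(\ln T)/(2\beta_\theta)$ times by round $T$. On $A$, the likelihood ratio of $\mu$ to $\lambda$ is at most $\sqrt T$. Markov's inequality and uniform efficiency at $\lambda$ give
$$\mathbb P_\mu(A)\le\sqrt T\,\mathbb P_\lambda(A)\le T^{-1/2+o(1)}.$$
The arms of $J_k\setminus\{k\}$ receive $o(\ln T)$ plays in probability, so $c'=1/(4\beta_\theta)$ works. ∎

## Appendix D. Proof of Lemma 10

**The embedded chain.** Fix $\theta$. Let $H$ be the number of plays in $J_k$ up to round $\tau$, and let $Y_1,\dots,Y_H$ be the states in which they are made. Set $Y_{H+1}=\top$ if round $\tau$ plays $k_\star$, and $Y_{H+1}=\bot$ otherwise.

The time $\tau$ is memoryless, and $\mu$ and $\lambda$ agree outside $J_k$. Hence $Y_1$ has the same law under both instances. Given the past, a nonterminal state $Y_i=s$ and its reward $x$, the law $\tilde Q(\cdot\mid s,x)$ of $Y_{i+1}$ depends only on $(s,x)$. It too is the same under both instances.

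Let $g_\mu(s)$ and $g_\lambda(s)$ be the expected numbers of indices $i\le H+1$ with $Y_i=s$. They are finite and have the same support. Define $f=\ln(g_\mu/g_\lambda)$ on this support, and $f=0$ elsewhere.

**The information lost.** Let $\ell_i$ be the log-likelihood ratio of $\mu$ to $\lambda$ for the reward received in $Y_i$. Define
$$\xi_0=-f(Y_1),\qquad\xi_i=f(Y_i)+\ell_i-f(Y_{i+1})\quad(1\le i\le H).$$
Write $P_\lambda(x\mid s)$ for the probability under $\lambda$ of reward $x$ in state $s$. For every $s'$ in the support,
$$\begin{aligned}\mathbb E_\mu\sum_{i=0}^He^{-\xi_i}\mathbf 1\{Y_{i+1}=s'\}&=e^{f(s')}\Big(\mathbb P(Y_1=s')+\sum_{s,x}g_\lambda(s)P_\lambda(x\mid s)\tilde Q(s'\mid s,x)\Big)\\&=e^{f(s')}g_\lambda(s')=g_\mu(s'),\end{aligned}$$
where $s$ ranges over nonterminal states. Summing over $s'$ gives
$$\mathbb E_\mu\sum_{i=0}^H(e^{-\xi_i}-1)=0.$$

The sum $\sum_{i=0}^H\xi_i$ telescopes to $\sum_{i=1}^H\ell_i-f(Y_{H+1})$, which is integrable. Put $\psi(x)=e^{-x}-1+x\ge0$. Since $g_\mu$ and $g_\lambda$ restrict to probability distributions on $\{\top,\bot\}$, Wald's identity gives
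$$\mathbb E_\mu\sum_{i=0}^H\psi(\xi_i)=\sum_{j\in J_k}\mathbb E_\mu[N_j(\tau)]\,\mathrm{kl}(\mu_j,\lambda_j)-\mathrm{kl}\big(g_\mu(\top),g_\lambda(\top)\big).\tag{9}$$

Under either instance, $g(\top)=\mathbb E[N_{k_\star}(\tau)]/T$, because $\mathbb P(\tau=t)=\mathbb P(\tau\ge t)/T$. By (7), the last divergence in (9) is at least $(1-o(1))\ln T$.

Lemma 9 and Jensen's inequality give $\mathbb E_\mu N\le(1/I+o(1))\ln T$ and $\mathbb E_\mu[H-N]=o(\ln T)$. Hence
$$\mathbb E_\mu\sum_{i=0}^H\psi(\xi_i)\le\Big(\frac{\mathrm{kl}(\mu_k,\theta)}I-1+o(1)\Big)\ln T.\tag{10}$$

**Conclusion.** Let $\omega_\theta=\max\{\alpha_\theta-\alpha,\ \beta_\theta-\beta\}$. Adding the increments of $f$ between successive plays of $k$ gives
$$\sum_{j=1}^{N-1}|f(\sigma_{j+1})-f(\sigma_j)-\ell(X_j)|\le\sum_{i=1}^H|\xi_i|+\omega_\theta N+(\alpha_\theta+\beta_\theta)(H-N).$$
For every $\gamma>0$ there is a finite $C_\gamma$ such that $|x|\le\gamma+C_\gamma\psi(x)$ for all real $x$. By (10), the expectation of the right side, divided by $\ln T$, has upper limit at most
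$$\frac{\gamma+\omega_\theta}I+C_\gamma\Big(\frac{\mathrm{kl}(\mu_k,\theta)}I-1\Big).$$
Choosing first $\gamma$ small and then $\theta$ close to $\mu_\star$ makes this smaller than $\zeta$. ∎

## Appendix E. Proof of Lemma 11

By translation, assume $y=0$. The steps of $Z$ take both values $-\alpha$ and $\beta$, whose ratio is irrational. So Lemma 15 applies.

Put $w=\eta^2/2$, $q=\lfloor bI/w\rfloor$ and $A_i=[iw,(i+1)w)$. The Lipschitz condition gives $\sup_{A_i}\chi\le w^{-1}\int_{A_i}\chi+\eta/2$. As $b\to\infty$,
$$\int_{[0,qw)}\chi\,dU\le\frac wI\sum_{i=0}^{q-1}\sup_{A_i}\chi+\sum_{i=0}^{q-1}\Big|U(A_i)-\frac wI\Big|\le\frac1I\int_0^{qw}\chi+\frac{\eta b}2+o(b).$$
The law of large numbers gives
$$\sum_{h<b}\mathbb P_\mu\big(Z_h\notin[0,qw)\big)=o(b),\qquad\mathbb E_\mu|Z_b-qw|=o(b).$$
Since $0\le\chi\le1$, it follows that
$$\mathbb E_\mu\sum_{h<b}\chi(Z_h)\le\frac1I\,\mathbb E_\mu\int_0^{Z_b}\chi+\frac{\eta b}2+o(b).$$
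None of the $o(b)$ terms depends on $\chi$, so every sufficiently large $b$ has the required property. ∎
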